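\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Limits of Incentive Compatibility on Discrete Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mechanisms are often computed by imposing dominant strategy incentive compatibility (DSIC) on finitely many types only. Lundy and Fu (2020) constructed a setting in which an allocation rule obtained this way has no DSIC extension to the convex hull of those types. We determine all settings in which this can happen, for any number of agents with linear valuations and any compact set of feasible outcomes. Assume that no one-dimensional agent has two types with the same preferences. Then all DSIC rules on finite type spaces extend if and only if every agent either has collinear allocations or can be given any of her allocations while those of the others stay fixed. The condition is applied to the feasible set for deterministic rules and extensions, and to its convex hull for randomized ones.

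When the condition fails for the convex hull, refining the discretization does not help: \emph{every} sufficiently fine finite type space carries a randomized DSIC rule with no DSIC extension. This covers allocating all of two or more items, one-sided matching with three or more houses, and public choice among three or more alternatives, each with at least two agents. If payments must be preserved too, the exception for collinear allocations disappears.
\end{abstract}

\section{Introduction}

A mechanism is dominant strategy incentive compatible (DSIC) if an agent never gains by misreporting her type, whatever the others report. When types are finitely many, this requirement is a finite system of linear inequalities, and one can optimize over it directly \cite{CS02,DFK15}. When types form a continuum, it is tempting to solve the same program on a grid or a sample. The solution is then useful only if it can be completed to a DSIC mechanism on the types that were left out.

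Such a completion exists for single-dimensional types \cite{DFK15}. Lundy and Fu \cite{LF20} showed that it also exists when the feasible set is \emph{single swap feasible} (SSF), meaning that each agent's allocation can be varied freely against some fixed allocation of the others. Their main theorem is that it does not always exist. They give two agents with seven-dimensional types and a DSIC rule that has no DSIC extension, even a randomized one, to the convex hull of the types. In their example the types and the feasible set are both built for the purpose.

\paragraph{Questions we study.}
A designer is usually given the feasible set and chooses the discretization. This raises two questions. For which feasible sets is extension always possible? For the remaining ones, can the designer avoid the problem by choosing the types densely enough? The first question takes up, at the level of feasible sets, the request in \cite{LF20} for further sufficient conditions and for a succinct necessary one.

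\paragraph{Our Results.}
We work in the model of \cite{LF20}, with a compact feasible set $F$. Call a set \emph{weakly SSF} if the swap condition holds for every agent whose allocations do not lie on a line. We show that all deterministic DSIC rules on finite type spaces have deterministic DSIC extensions exactly when $F$ is weakly SSF. All randomized ones have randomized extensions exactly when $\Conv(F)$ is weakly SSF (Corollary~\ref{cor:char}). Here we exclude type spaces in which a one-dimensional agent has two types with identical preferences. Sufficiency combines the two known extension procedures. The new content is that nothing else ever suffices.

Our main result answers the second question negatively (Theorem~\ref{thm:rand}). If $\Conv(F)$ is not weakly SSF, then every sufficiently fine finite type space carries a randomized DSIC rule that cannot be extended. The types may be placed in any way, and a single added type of a single agent exposes the failure. The theorem applies to standard allocation, matching and public choice problems (Corollary~\ref{cor:natural}).

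We also give a deterministic rule with no randomized extension that uses two dimensions and six type profiles. Both numbers are the least possible, and the example survives small perturbations (Proposition~\ref{prop:small}). Finally, if payments are to be extended along with allocations, then SSF itself is necessary and sufficient (Theorem~\ref{thm:pay}).

\subsection{Related Works}

The closest work is \cite{LF20}. Besides the problem and the swap condition, we take from it the idea of fixing payments by a cycle of tight incentive constraints and then forcing the allocation of a new type. Rounding single-dimensional types is from \cite{DFK15}. Makur et al.\ \cite{MMPT23} give a related positive result for type spaces with a non-participation type.

Hart and Nisan \cite{HN26} study a single agent, for whom extensions always exist, and identify the two extreme ones. For several agents they refer to the counterexample of \cite{LF20}. We know of no earlier necessary and sufficient condition for several agents.

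Another line of work asks when a given rule is implementable on a given domain. Cyclic monotonicity is the general answer \cite{Rochet87}. Weak monotonicity suffices for rules with finitely many outcomes on convex domains \cite{SY05} and on certain discrete domains \cite{MS08}. Those conditions treat the agents separately, whereas the obstacle to extension comes from the feasibility constraint that links them. The counting step in Lemma~\ref{lem:bad} is the familiar one for cylinder intersections in multiparty communication \cite{CFL83,BNS92}.

\section{Preliminaries}

There are $N$ agents. Agent $i$ has a type $t_i\in T_i\subseteq\R^m_+$, and values an allocation $x_i\in\R_+^m$ at $\ip{t_i}{x_i}$. We write $T=\prod_iT_i$. The feasible set $F\subseteq\R_+^{mN}$ is nonempty and compact. Let $K=\Conv(F)$, and let $D$ be its diameter. Norms are Euclidean unless marked otherwise.

\paragraph{Mechanisms.}
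A mechanism consists of an allocation rule $x$ and a payment rule. Utilities are quasi-linear, so only the expectation of a random allocation matters. We therefore regard a deterministic rule as a map $T\to F$ and a randomized rule as a map $T\to K$. The letter $X$ stands for either $F$ or $K$.

A rule is DSIC if some payments make truthful reporting optimal at every profile. Equivalently (see \cite{Rochet87}), for each $i$ and each profile $s$ of the other agents there is a function $u$, the truthful utility, with
\begin{equation}\label{eq:ic}
u(t')\ \ge\ u(t)+\ip{x_i(t,s)}{t'-t}\qquad\text{for all }t,t'\in T_i .
\end{equation}
The payment is $\ip{t}{x_i(t,s)}-u(t)$, and can be made nonnegative by shifting $u$. Adding two instances of \eqref{eq:ic} gives \emph{weak monotonicity}: $\ip{x_i(t',s)-x_i(t,s)}{t'-t}\ge0$.

Translating $T_i$, or scaling it by a positive factor, does not change which rules are DSIC. So we may ignore the sign of types in constructions. On a finite $T$ the $K$-valued DSIC rules form a compact convex set, because \eqref{eq:ic} is linear and each $u$ is uniformly bounded once it is normalized to vanish at one type.

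\paragraph{Extensions.}
An \emph{extension} of a rule on $T$ is a rule on a larger product domain that agrees with it on $T$. Unless stated otherwise, that domain is $\Conv(T)=\prod_i\Conv(T_i)$. The definition in \cite{LF20} asks for the same lotteries on $T$, rather than the same expectations. This makes no difference, since the original lotteries can be kept.

\paragraph{Dimension and swaps.}
Let $X_i$ be the projection of $X$ onto agent $i$'s coordinates. Let $L_i$ be the span of the differences of points of $F_i$, let $d_i=\dim L_i$, and let $\pi_i$ be the orthogonal projection onto $L_i$. The preferences of a type $t$ depend only on $\pi_it$. We call $T$ \emph{irredundant} if $\pi_i$ is injective on $T_i$ for every agent with $d_i=1$. This is automatic when $m=1$.

When agent $i$ is understood, the \emph{fiber} of $a\in X_i$ is $X(a)=\{y:(a,y)\in X\}$, where $y$ lists the allocations of the other agents.

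\begin{definition}
Agent $i$ is \emph{swappable} in $X$ if $\bigcap_{a\in X_i}X(a)\ne\emptyset$. The set $X$ is \emph{SSF} if every agent is swappable in $X$. It is \emph{weakly SSF} if every agent with $d_i\ge2$ is swappable in $X$.
\end{definition}

An agent with $d_i=0$ is always swappable, as is the only agent when $N=1$.

\paragraph{Fine type spaces.}
The set $T_i$ is \emph{$\delta$-fine} if there is a ball in $\R^m$, of some radius $\rho>0$, all of whose points are within $\delta\rho$ of $T_i$. We call $T$ $\delta$-fine if every $T_i$ is. After translating and scaling, we always take this ball to be the unit ball. In a domain with nonempty interior, every grid of small enough mesh is $\delta$-fine. So is a large independent sample from a density that is positive on a ball, with probability tending to one. A generic perturbation of a grid shows that finite irredundant $\delta$-fine type spaces exist for every $\delta>0$.

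\section{DSIC Convex Extensions}

We begin with the positive statement. Its proof applies the procedures of \cite{DFK15} and \cite{LF20} one agent at a time, and is in the supplementary material.

\begin{theorem}\label{thm:pos}
Let $X\in\{F,K\}$ be weakly SSF, and let $T$ be finite and irredundant. Every $X$-valued DSIC rule on $T$ has an $X$-valued DSIC extension to $\R_+^{mN}$. If $X$ is SSF, any implementing payments can be extended as well.
\end{theorem}

The next two theorems are its converses. The first is our main result.

\begin{theorem}\label{thm:rand}
Suppose $K$ is not weakly SSF. There is $\delta>0$, depending only on $F$, such that every finite $\delta$-fine type space $T$ carries a randomized DSIC rule with no DSIC extension to $\Conv(T)$, randomized or not. Indeed, for some agent $i$ and some $t^*\in\Conv(T_i)$, the rule has no DSIC extension to $(T_i\cup\{t^*\})\times T_{-i}$.
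\end{theorem}

\begin{theorem}\label{thm:det}
Suppose $F$ is not weakly SSF. Then some finite irredundant type space carries a deterministic DSIC rule with no deterministic DSIC extension.
\end{theorem}

\begin{corollary}\label{cor:char}
Let $X\in\{F,K\}$. Every $X$-valued DSIC rule on every finite irredundant type space has an $X$-valued DSIC extension if and only if $X$ is weakly SSF.
\end{corollary}

The two conditions differ. Let agent 1 have three non-collinear allocations. Let agent 2 receive a quantity of one good, which is $0$ or $2$ alongside each of the first two allocations and $1$ alongside the third. Then $K$ is weakly SSF and $F$ is not. For an explicitly listed finite $F$, both conditions can be tested in polynomial time. For $K$, one solves a linear program asking for $y$ with $(a,y)\in K$ for all $a\in F_i$.

\begin{corollary}\label{cor:natural}
For $N\ge2$, the conclusions of Theorems~\ref{thm:rand} and~\ref{thm:det} hold in each of these settings:
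\begin{enumerate}
\item each of $m\ge2$ items must be given to one of the additive agents;
\item each agent must receive exactly one of $m\ge\max(N,3)$ houses, with no house shared;
\item one of $m\ge3$ public alternatives must be chosen.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $d_1\ge2$. In the first and third settings, the others' expected allocations determine that of agent 1, so her fibers in $K$ are disjoint. In the second, a point common to all her fibers would give the other agents each house with probability zero. So she is not swappable in $K$, and hence not in $F$.
\end{proof}

With the sign of the types reversed, the first setting is the feasible set of scheduling on unrelated machines.

\subsection{Forcing a new type}

Fix an agent $i$ and a finite set $S=\prod_{j\ne i}T_j$. A \emph{pattern} is a map $r:S\to\aff K_i$. It is \emph{supported in $X$} if there is a map $y$ on $S$ that is DSIC for all agents $j\ne i$ and has $(r(s),y(s))\in X$ for all $s$. Constant patterns with values in $X_i$ are supported.

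Think of agent $i$'s allocations as a table, with rows indexed by $T_i$ and columns by $S$. The table comes from an $X$-valued DSIC rule exactly when each row is supported in $X$ and each column satisfies \eqref{eq:ic}. Our plan is to let the columns force an unsupported row on a new type. The first lemma, proved in the supplementary material, provides unsupported patterns.

\begin{lemma}\label{lem:bad}
Let $a_1,\dots,a_k\in X_i$ satisfy $\bigcap_lX(a_l)=\emptyset$. There is $\delta>0$ such that, whenever all $T_j$ with $j\ne i$ are finite and $\delta$-fine, some pattern with values in $\{a_1,\dots,a_k\}$ is not supported in $X$.
\end{lemma}

Fibers are compact, so such points $a_l$ exist whenever $i$ is not swappable in $X$. The second lemma does the forcing. For $c\in K_i$, put $U(t)=u(t)-\ip{c}{t}$. Then \eqref{eq:ic} reads
\begin{equation}\label{eq:U}
U(t')\ge U(t)+\ip{x_i(t,s)-c}{t'-t}.
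\end{equation}

\begin{lemma}\label{lem:lock}
Fix a column $s$ of a $K$-valued DSIC rule. Let $Q$ be a set of types on which $U$ is constant, and suppose that some type in $Q$ receives $c$. Then every type $t^*$ in the domain with $\pi_it^*$ in the interior of $\Conv(\pi_iQ)$, relative to $L_i$, receives $c$.
\end{lemma}

\begin{proof}
Say $U=0$ on $Q$. Applying \eqref{eq:U} from the type that receives $c$ gives $U(t^*)\ge0$. Let $g=x_i(t^*,s)-c\in L_i$. Applying \eqref{eq:U} from $t^*$ gives $\ip{g}{\pi_it-\pi_it^*}\le0$ for all $t\in Q$. As $\pi_it^*$ is interior, $g=0$.
\end{proof}

\subsection{Non-existence of deterministic extensions}

We first show that two supported patterns can be made to force a mixture of their entries.

\begin{lemma}\label{lem:cross}
Let $r,r'$ be supported in $F$, and let $A,B\subseteq S$ be disjoint. Suppose $r'-r$ equals $\alpha$ on $A$, equals $-\beta$ on $B$ and vanishes elsewhere, where $\alpha,\beta\in L_i$ are linearly independent. There are a set $T_i$ of $2d_i$ types, a deterministic DSIC rule on $T_i\times S$ and a type $t^*\in\Conv(T_i)$ with the following property. In every DSIC extension, randomized or not, the row of $t^*$ equals $r'$ on $A$ and $r$ off $A$.
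\end{lemma}

\begin{proof}
Let $d=d_i$. Choose a basis $b_1,\dots,b_d$ of $L_i$ whose first two coordinate functions are $\ip\alpha\cdot$ and $\ip\beta\cdot$. Let $T_i=\{\pm b_1,\dots,\pm b_d\}$. Give row $r'$ to $b_1$ and $-b_2$, and row $r$ to all other types. Then \eqref{eq:ic} holds with $u(t)$ equal to $\ip{r(s)}t$ plus
\[
\max(0,\ip\alpha t)\ \text{ for }s\in A,\qquad
\max(0,-\ip\beta t)\ \text{ for }s\in B,\qquad
0\ \text{ otherwise}.
\]
So the table comes from a deterministic DSIC rule. Let $t^*=(b_1+b_2)/3$, and consider any DSIC extension with any payments.

For $s\in A$, take $c=r'(s)$. Each type in $T_i$ receives $c$ or $c-\alpha$. The types $\pm b_l$ with $l\ne1$ are orthogonal to $\alpha$, so \eqref{eq:U} gives them all the same value of $U$. Type $b_1$ shares that value, since $b_1$ and $-b_2$ both receive $c$. The convex hull of these types has $t^*$ in its interior. By Lemma~\ref{lem:lock}, $t^*$ receives $r'(s)$.

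For $s\in B$, take $c=r(s)$. The types $\pm b_l$ with $l\ne2$ are orthogonal to $\beta$, and $b_2$ and $-b_1$ both receive $c$. The same argument shows that $t^*$ receives $r(s)$. In every other column, all of $T_i$ receives $r(s)$, and Lemma~\ref{lem:lock} applies with $Q=T_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $i$ have $d_i\ge2$ and not be swappable in $F$. By Lemma~\ref{lem:bad}, choose irredundant type sets for the others so that some pattern $S\to F_i$ is not supported in $F$. Suppose the theorem fails. Then the pattern forced in Lemma~\ref{lem:cross} is always supported in $F$. We say that it is obtained by \emph{crossing} $r$ and $r'$; the roles of $A$ and $B$ can be exchanged. We will deduce that every pattern $S\to F_i$ is supported, a contradiction.

Choose $z,z'\in F$ with $z_i\ne z_i'$. Order $S$ by nondecreasing $\ip{s}{z'_{-i}-z_{-i}}$, breaking ties arbitrarily. A \emph{run} of a pattern is a maximal interval of this order on which it is constant. We use induction on the number of runs. Patterns with one run are supported.

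\emph{Two runs.} Fix a cut of $S$ into an initial and a final interval. Write $[a,b]$ for the pattern equal to $a$ before the cut and $b$ after it. Choosing $z$ before the cut and $z'$ after it is a threshold rule in $\ip{s_j}{z_j'-z_j}$ for each agent $j\ne i$. Hence $[z_i,z_i']$ is supported.

Let $[a,b]$ be supported, with $a\ne b$. Since $d_i\ge2$, some $c\in F_i$ lies off the line through $a$ and $b$. For each such $c$, crossing $[a,b]$ with the constant pattern $c$ gives $[a,c]$ and $[c,b]$. If $b'\ne a$ lies on that line, it lies off the line through $a$ and $c$, so a second crossing gives $[a,b']$. Thus either entry of a supported nonconstant pair can be replaced by any point of $F_i$. These replacements lead from $[a,b]$ to any nonconstant $[a',b']$: go through $[a',b]$ if $a'\ne b$, and through $[a,c]$ and $[b,c]$ if $a'=b$.

\emph{Three or more runs.} Let a pattern take the values $(c_1,\dots,c_k)$ on its $k\ge3$ runs. We describe other patterns by their values on the same intervals. Call $c\in F_i$ \emph{transversal} if $c-c_{k-1}$ and $c_1-c_2$ are linearly independent. Such a point exists because $d_i\ge2$. For transversal $c$, the patterns
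\[
(c_2,c_2,\dots,c_{k-1},c)\qquad\text{and}\qquad(c_1,c_2,\dots,c_{k-1},c_{k-1})
\]
have fewer than $k$ runs, so they are supported. Crossing them gives $(c_1,\dots,c_{k-1},c)$. If $c_k$ is transversal, we are done. Otherwise, for transversal $c$, the vectors $c-c_k$ and $c_1-c_2$ are independent. Crossing $(c_1,\dots,c_{k-1},c)$ with $(c_2,c_2,\dots,c_{k-1},c_k)$ then gives $(c_1,\dots,c_k)$.
\end{proof}

\subsection{Non-existence of randomized extensions}

We may no longer choose the types, so the construction has to work around whichever types are present. Let $\mathcal R$ be the set of patterns supported in $K$. We find a smooth boundary point of $\mathcal R$ whose normal points in different directions in two columns. We then find a flat simplex of types, with no type in its interior, whose facet normals are suited to these two columns.

\begin{lemma}\label{lem:body}
The set $\mathcal R$ is compact and convex, and has nonempty interior in $(\aff K_i)^S$.
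\end{lemma}

\begin{proof}
It is a projection of the set of $K$-valued DSIC rules in which agent $i$ has a single type. So it is compact and convex.

Let $z^0$ be in the relative interior of $K$, and let $\Pi$ be the orthogonal projection onto the span of $K-K$. For $s\in S$, let $\hat s\in\R^{mN}$ be $s$ with zeros inserted for agent $i$. For small $\epsilon>0$, all the points $z(s)=z^0+\epsilon\Pi\hat s$ are in the relative interior of $K$. Put $\Phi(s)=\ip{z^0}{\hat s}+\frac\epsilon2\|\Pi\hat s\|^2$. If $s,s'$ differ only for agent $j$, then
\[
\Phi(s')-\Phi(s)-\ip{z_j(s)}{s_j'-s_j}=\tfrac\epsilon2\|\Pi(\hat s'-\hat s)\|^2\ge0 .
\]
If the right side is zero, then $s_j'-s_j\perp L_j$, and the left side is unchanged when $z(s)$ is replaced by any point of $\aff K$. All other inequalities are strict, and there are finitely many. So every map close enough to $z$ in $(\aff K)^S$ is $K$-valued and is DSIC for the agents $j\ne i$, with utility $\Phi$. The projection $(\aff K)^S\to(\aff K_i)^S$ is affine and onto, hence open.
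\end{proof}

We use the following standard fact \cite[Theorem 18.8]{Roc70}. A closed convex set with nonempty interior in a Euclidean space is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique. For a unit vector $v\in L_i$ and $\gamma>0$, define the open convex cone
\[
C(v,\gamma)=\{n\in L_i:\ \|n-\ip nv v\|<\gamma\ip nv\}.
\]

\begin{lemma}\label{lem:normal}
Suppose $i$ is not swappable in $K$. There are $\gamma,\delta>0$ such that the following holds whenever all $T_j$ with $j\ne i$ are finite and $\delta$-fine. Some boundary point $r^*$ of $\mathcal R$ has a unique outer unit normal $\nu\in L_i^S$, and there are columns $s^+\ne s^-$ and a unit vector $v\in L_i$ with
\[
\ip{\nu(s^+)}n>0>\ip{\nu(s^-)}n\qquad\text{for all }n\in C(v,\gamma).
\]
\end{lemma}

\begin{proof}
Since $K$ is closed, a point common to the fibers over the relative interior of $K_i$ would be common to all fibers. So there are $a_1,\dots,a_k$ in that relative interior with $\bigcap_lK(a_l)=\emptyset$. Choose $\rho>0$ with $a_l+\rho e\in K_i$ for all $l$ and all unit vectors $e\in L_i$. Let $\gamma=\rho/(2D)$, and take $\delta$ from Lemma~\ref{lem:bad}.

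There is then a pattern $r\notin\mathcal R$ with values among the $a_l$. By Lemma~\ref{lem:body} and the fact above, some boundary point $r^*$ has a unique outer unit normal $\nu$, and
\begin{equation}\label{eq:sep}
\sum_s\ip{\nu(s)}{r(s)}>\sum_s\ip{\nu(s)}{r'(s)}\qquad\text{for all }r'\in\mathcal R.
\end{equation}
Write $e(s)=\nu(s)/\|\nu(s)\|$ when $\nu(s)\ne0$, and fix one such column $s^+$. Let $b$ maximize $\ip{e(s^+)}\cdot$ over $K_i$. Then $\ip{e(s^+)}{b-r(s)}\ge\rho$ for every $s$. If every $e(s)$ were within $2\gamma$ of $e(s^+)$, we would have $\ip{e(s)}{b-r(s)}\ge\rho-2\gamma D=0$. The constant pattern $b$ would then violate \eqref{eq:sep}.

Hence $\|e(s^+)-e(s^-)\|>2\gamma$ for some $s^-$. Let $v$ be the unit vector along $e(s^+)-e(s^-)$. Then
\[
\pm\ip{e(s^\pm)}v=\tfrac12\|e(s^+)-e(s^-)\|>\gamma .
\]
For $n\in C(v,\gamma)$, this gives $\pm\ip{e(s^\pm)}n\ge\gamma\ip nv-\|n-\ip nvv\|>0$.
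\end{proof}

Call a full-dimensional simplex in $L_i$ \emph{flat} for $C=C(v,\gamma)$ if one facet, the \emph{base}, has its outer normal in $-C$, and all other facets have their outer normals in $C$. The vertex opposite the base is the \emph{apex}.

\begin{lemma}\label{lem:simplex}
Let $d_i\ge2$ and $\gamma>0$. There is $\delta>0$ such that, for every finite $\delta$-fine $T_i$ and every unit vector $v\in L_i$, some simplex with vertices in $\pi_iT_i$ is flat for $C(v,\gamma)$ and has no point of $\pi_iT_i$ in its interior.
\end{lemma}

\begin{proof}
Take a base in $L_i\cap v^\perp$ that lies in the unit ball and has $0$ in its relative interior, and take the apex $\tau v$. The base has outer normal $-v$, and the other outer unit normals tend to $v$ as $\tau\downarrow0$. So the simplex is flat for small $\tau>0$. Flatness survives small movements of the vertices, and each point of the unit ball of $L_i$ is within $\delta$ of $\pi_iT_i$. Thus for small $\delta$ there is a flat simplex with vertices in $\pi_iT_i$. By rotation, $\delta$ does not depend on $v$.

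Among these simplices, choose one of least volume. Let $\lambda_0,\dots,\lambda_{d_i}$ be its barycentric coordinates, with $\lambda_0$ belonging to the apex. Then $\nabla\lambda_0\in C$, and $-\nabla\lambda_k\in C$ for $k\ge1$. If some $z\in\pi_iT_i$ is interior, replace the apex by $z$. The base is unchanged, and the other facets now have outer normals
\[
-\nabla\lambda_k+\frac{\lambda_k(z)}{\lambda_0(z)}\nabla\lambda_0\in C .
\]
The new simplex is flat and smaller, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $i$ have $d=d_i\ge2$ and not be swappable in $K$. Take $\gamma$ from Lemma~\ref{lem:normal}, and take $\delta$ small enough for Lemmas~\ref{lem:normal} and~\ref{lem:simplex}. Given a finite $\delta$-fine $T$, obtain $r^*,\nu,s^\pm,v$ from the first lemma and a simplex from the second. Choose types $t^0,\dots,t^d\in T_i$ that project to its vertices, with $t^0$ projecting to the apex.

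Let $\lambda_k$ be the barycentric coordinates and put $f_k(t)=-\lambda_k(\pi_it)$. The gradient $n_k\in L_i$ of $f_k$ is an outer normal of the facet opposite vertex $k$. Assign facets to columns by $\sigma(0)=s^+$ and $\sigma(k)=s^-$ for $k\ge1$. By flatness,
\begin{equation}\label{eq:inward}
\ip{\nu(\sigma(k))}{n_k}<0\qquad(k=0,\dots,d).
\end{equation}

\emph{The rule.} No type projects into the interior of the simplex. So for each $t\in T_i$ we can choose a nonempty set $J(t)$ with
\[
\{k:f_k(t)>0\}\subseteq J(t)\subseteq\{k:f_k(t)\ge0\}.
\]
At the vertices we choose
\[
J(t^0)=\{2\},\qquad J(t^1)=\dots=J(t^{d-1})=\{0\},\qquad J(t^d)=\{1\}.
\]
Since $d\ge2$, the facet chosen for $t^l$ contains both $\pi_it^l$ and $\pi_it^{l+1}$, with indices modulo $d+1$. Define $w_t\in L_i^S$ by
\[
w_t(s)=\sum_{k\in J(t):\ \sigma(k)=s}n_k .
\]
By \eqref{eq:inward}, $\ip\nu{w_t}<0$. The ray from $r^*$ in direction $w_t$ therefore meets the interior of $\mathcal R$. Otherwise a hyperplane would separate the two; it would support $\mathcal R$ at $r^*$, so its normal would be $\nu$, giving $\ip\nu{w_t}\ge0$.

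By convexity and the finiteness of $T_i$, there is $\epsilon>0$ such that $r^*+\epsilon w_t$ is interior to $\mathcal R$ for all $t\in T_i$. Put $\bar r=r^*+\epsilon'\nu$, with $\epsilon'>0$ small. Then
\[
\bar r\notin\mathcal R,\qquad\text{but}\qquad\bar r+\epsilon w_t\in\mathcal R\ \text{ for all }t\in T_i.
\]
Give type $t$ the row $\bar r+\epsilon w_t$. Every row is supported. In column $s$, the allocation of $t$ is a subgradient at $t$ of the convex function
\[
\ip{\bar r(s)}{\cdot}+\epsilon\sum_{k:\ \sigma(k)=s}\max(0,f_k),
\]
so \eqref{eq:ic} holds. The table thus comes from a $K$-valued DSIC rule on $T$.

\emph{No extension.} Let $t^*$ be the average of $t^0,\dots,t^d$. Suppose the rule has a DSIC extension to $(T_i\cup\{t^*\})\times S$, with any payments. Fix $s$ and take $c=\bar r(s)$. We have $w_{t^0}(s)=0$ unless $s=s^-$, and $w_{t^1}(s)=0$ unless $s=s^+$. So at least one of $t^0,t^1$ receives $c$.

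Each vector $w_{t^l}(s)$ is zero or normal to a facet containing $\pi_it^l$ and $\pi_it^{l+1}$. By \eqref{eq:U},
\[
U(t^0)\le U(t^1)\le\dots\le U(t^d)\le U(t^0).
\]
Lemma~\ref{lem:lock} now shows that $t^*$ receives $\bar r(s)$. This holds in every column, so the row of $t^*$ is $\bar r$. But $\bar r$ is not supported, a contradiction.
\end{proof}

\subsection{A smallest example}

The rule in Theorem~\ref{thm:rand} may use lotteries when $F$ is not convex. The rule in \cite{LF20} is deterministic, and that feature can be kept in a much smaller example.

\begin{proposition}\label{prop:small}
There is a deterministic DSIC rule with $N=m=2$, $|T_1|=3$ and $|T_2|=2$ that has no DSIC extension, randomized or not. This remains true after any small enough perturbation of the types and feasible outcomes. No rule without a DSIC extension exists for $m=1$ and finite $T$, or for fewer than six type profiles.
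\end{proposition}

\begin{proof}
Let $F$ consist of the following five outcomes, with agent 1's allocation written first:
\begin{gather*}
z^1=(5,2;3,0),\quad z^2=(1,2;1,0),\quad z^3=(6,0;0,0),\\
z^4=(0,0;4,0),\quad z^5=(3,3;2,0).
\end{gather*}
The rule is
\[
\begin{array}{c|cc}
 & t_2=(0,0)&t_2=(1,0)\\\hline
t_1=(0,0)&z^1&z^4\\
t_1=(2,0)&z^3&z^2\\
t_1=(1,3)&z^5&z^5
\end{array}
\]
Reading downward, charge agent 1 the prices $0,1,\frac12$ in the first column and $0,1,\frac{11}2$ in the second. Charge agent 2 half her first coordinate. Then every misreport that changes the outcome is strictly worse.

Let $t^*=(1,1)$, the average of agent 1's types. The unique maximizer of $\ip{t^*-(0,0)}{z_1}$ over $z\in F$ is $z^1$, and that of $\ip{t^*-(2,0)}{z_1}$ is $z^2$. By weak monotonicity, an extension must choose $z^1$ for $t^*$ in the first column and $z^2$ in the second, each with probability one. Agent 2's first coordinate then falls from $3$ to $1$ as her value for it rises, violating weak monotonicity. All comparisons between distinct outcomes were strict, which gives the claim on perturbations.

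Theorem~\ref{thm:pos} covers $m=1$. With fewer than six profiles, either at most one agent has several types, or every agent has at most two. In the first case, let the new types choose from the existing menu. In the second, each $\Conv(T_i)$ is a point or a segment. Treat every interior point of a segment as its first endpoint. The component of the agent's allocation along the segment is then nondecreasing, and its integral satisfies \eqref{eq:ic}.
\end{proof}

Lemma~\ref{lem:cross} gives such a deterministic rule in a standard setting too. Suppose two items must both be allocated to two agents, and let agent 2 have the types $(0,0)$ and $(1,0)$, in that order. For agent 1, the patterns $((0,0),(0,1))$ and $((1,0),(1,0))$ are supported, since each keeps the owner of the first item fixed. Four types of agent 1 then force the pattern $((0,0),(1,0))$. It is not supported even in $K$, because agent 2 loses the first item when her value for it rises.

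\section{Payments and the Objective Gap}

Rounding a one-dimensional agent's type may change her payments on $T$. If the payments have to be kept, the sufficient condition of \cite{LF20} is exact.

\begin{theorem}\label{thm:pay}
Let $X\in\{F,K\}$. Every $X$-valued DSIC mechanism on every finite irredundant $T$ extends, together with its payments, to an $X$-valued DSIC mechanism on $\Conv(T)$ if and only if $X$ is SSF.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:pos}. For necessity, suppose that all such mechanisms extend and that $i$ is not swappable in $X$. Theorems~\ref{thm:rand} and~\ref{thm:det} rule out $d_i\ge2$. So $L_i=\R e$ for a unit vector $e$, and we order $X_i$ by $\ip e\cdot$. Lemma~\ref{lem:bad} gives irredundant type sets for the others and an unsupported pattern with values among some $a_1<\dots<a_k$.

We reach a contradiction by showing, by induction on $l$, that every pattern $r$ with values in $\{a_1,\dots,a_l\}$ is supported. This is clear for $l=1$. For $l\ge2$, let $T_i=\{0,e\}$. Give type $0$ the row $\min(r,a_{l-1})$, and give type $e$ the constant row $a_l$. Both rows are supported. In column $s$, choose payments so that $u(e)-u(0)=\ip{r(s)}e$. This satisfies \eqref{eq:ic}.

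An extension of this mechanism keeps $u(0)$ and $u(e)$. One of the two types receives $r(s)$, so $u(e/2)\ge\frac12(u(0)+u(e))$. Applying \eqref{eq:ic} from $e/2$ to each endpoint now gives $\ip{x_i(e/2,s)}e=\ip{r(s)}e$. So the row of $e/2$ is $r$, and $r$ is supported.
\end{proof}

The failure in Theorem~\ref{thm:rand} also changes the value of an optimization problem.

\begin{corollary}
In the setting of Theorem~\ref{thm:rand}, for every finite $\delta$-fine $T$ there is a linear objective $\sum_{t\in T}\ip{c(t)}{x(t)}$ whose maximum over randomized DSIC rules on $T$ strictly exceeds its supremum over randomized DSIC rules on $\Conv(T)$.
\end{corollary}

\begin{proof}
The restrictions to $T$ of the $K$-valued DSIC rules on $(T_i\cup\{t^*\})\times T_{-i}$ form a compact convex set. It omits the rule of Theorem~\ref{thm:rand}, so a linear functional strictly separates that rule from it.
\end{proof}

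\section{Conclusion and Future Work}

For compact feasible sets and irredundant finite type spaces, swaps and one-dimensionality account for every setting in which DSIC rules always extend. Outside these settings, every sufficiently fine discretization admits randomized rules that are incentive compatible only because some types are missing.

Three questions remain. We have treated deterministic and randomized rules each within its own class, and have not characterized the feasible sets for which every deterministic rule has a randomized extension. The objective gap above depends on $T$, and we do not estimate its size as the discretization is refined. Finally, our condition concerns feasible sets. The question in \cite{LF20} of recognizing extensibility from an individual rule is left open.

\begin{thebibliography}{99}
\bibitem{BNS92} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences} 45, 1992.
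\bibitem{CFL83} A.~Chandra, M.~Furst and R.~Lipton. Multi-party protocols. \emph{STOC}, 1983.
\bibitem{CS02} V.~Conitzer and T.~Sandholm. Complexity of mechanism design. \emph{UAI}, 2002.
\bibitem{DFK15} S.~Dobzinski, H.~Fu and R.~Kleinberg. Approximately optimal auctions for correlated bidders. \emph{Games and Economic Behavior} 92, 2015.
\bibitem{HN26} S.~Hart and N.~Nisan. Extending mechanisms. arXiv:2610.27839, 2026.
\bibitem{LF20} T.~Lundy and H.~Fu. Limitations of incentive compatibility on discrete type spaces. \emph{AAAI}, 2020. arXiv:2002.01046.
\bibitem{MMPT23} A.~Makur, M.~Mertzanidis, A.~Psomas and A.~Terzoglou. On the robustness of mechanism design under total variation distance. arXiv:2310.07809, 2023.
\bibitem{MS08} A.~Mu'alem and M.~Schapira. Mechanism design over discrete domains. \emph{EC}, 2008.
\bibitem{Rochet87} J.-C.~Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 1987.
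\bibitem{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SY05} M.~Saks and L.~Yu. Weak monotonicity suffices for truthfulness on convex domains. \emph{EC}, 2005.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:pos}}

\begin{proof}
We enlarge the type sets to $\R^m_+$ one at a time. Suppose we have a DSIC mechanism on $T_i\times S$, where $T_i$ is finite and the product set $S$ may be infinite.

If $i$ is swappable, fix a point $y$ common to all her fibers. When she reports a new type against $s$, give her the allocation and payment that this type likes best among those offered to $T_i$ against $s$. Give the others $y$ at no charge. The outcome is feasible. Agent $i$ faces the same finite menu as before, and always receives a best entry. For the others, nothing changes when $i$ reports an old type, and their reports do not affect them when she reports a new one. So the mechanism is DSIC, and all old payments are kept.

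Otherwise $d_i=1$. Write $L_i=\R e$ with $\|e\|=1$, and put $\theta(t)=\ip et$. By irredundancy, $\theta$ is injective on $T_i$. Replace each report $t$ by the old type with the largest $\theta$ not exceeding $\theta(t)$, or by the lowest old type if there is none. Use the allocation and the other agents' payments for that type. The others remain truthful. By weak monotonicity, agent $i$'s allocation has the form $c+g_s(\theta(t))e$, where $c\perp e$ is fixed and $g_s$ is bounded and nondecreasing. Hence
\[
u(t)=\ip ct+\int_0^{\theta(t)}g_s(\tau)\,d\tau
\]
satisfies \eqref{eq:ic}. If $X$ is SSF, this second case never occurs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bad}}

\begin{proof}
The fibers are nonempty and compact, with empty intersection. So $k\ge2$, $N\ge2$, and there is $\epsilon>0$ such that no point is within $2N\epsilon$ of all $k$ fibers. Choose an $\epsilon$-net of each $X_j$, $j\ne i$, each with at most $M$ points. Choose $q$ so large that
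\begin{equation}\label{eq:count}
M^{(N-1)q^{N-2}}(k-1)^{q^{N-1}}<k^{q^{N-1}}.
\end{equation}

\emph{Step 1: a labelling of a box.} Index the coordinates of $[q]^{N-1}$ by the agents $j\ne i$. A \emph{$j$-line} is obtained by varying coordinate $j$ alone. Call a labelling $\ell:[q]^{N-1}\to[k]$ \emph{easy} if there are points $y(\alpha)\in X(a_{\ell(\alpha)})$ such that, for every $j$, the values of $y_j$ on each $j$-line have diameter at most $\epsilon$.

Given such $y$, choose for each $j$-line a net point $c_j(\alpha_{-j})$ within $2\epsilon$ of all these values. Then $c(\alpha)=(c_j(\alpha_{-j}))_{j\ne i}$ is within $2N\epsilon$ of $X(a_{\ell(\alpha)})$. There are at most $M^{(N-1)q^{N-2}}$ possible maps $c$. Each leaves at most $k-1$ possible labels at every $\alpha$. By \eqref{eq:count}, some labelling $\ell$ is not easy. Fix it.

\emph{Step 2: the pattern.} Choose an integer $n>4m^2DNq^{N-2}/\epsilon$. Put $h=1/(m(n+1))$ and $G=\{h,2h,\dots,nh\}^m$. The $\ell_1$-balls of radius $h/3$ around the points of $G$ are disjoint and lie in the unit ball. For small enough $\delta$, each contains $q$ distinct types of any $\delta$-fine $T_j$. Select $q$ such types in each ball, number them $1,\dots,q$, and call them a \emph{cluster}. On each product of clusters, one for each $j\ne i$, let the pattern be $a_{\ell(\alpha)}$. Elsewhere let it be $a_1$. Suppose that $y$ supports this pattern.

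\emph{Step 3: allocations vary little on an average cluster.} Fix $j$ and the reports of the agents other than $i$ and $j$. Extend agent $j$'s utility to $\R^m$ by
\[
u(z)=\max_{t\in T_j}\{u(t)+\ip{y_j(t)}{z-t}\}.
\]
This function is convex, and $y_j(t)$ is a subgradient at $t$. With $e_1,\dots,e_m$ the standard basis, define for $z\in G$
\[
\Delta(z)=\frac1h\sum_{p=1}^m\bigl(u(z+he_p)+u(z-he_p)-2u(z)\bigr).
\]
Along a grid line in direction $p$, the $p$th terms telescope to a difference of two slopes of $u$, which is at most $D$. So the average of $\Delta$ over $G$ is at most $mD/n$.

Let $g$ be a subgradient at $z\in G$, and put $\phi(w)=u(z+w)-u(z)-\ip gw\ge0$. Then $\phi(\pm he_p)\le h\Delta(z)$ for each $p$. By convexity, $\phi\le h\Delta(z)$ on the $\ell_1$-ball of radius $h$. For $t$ in the cluster at $z$,
\[
\pm\tfrac h2\ip{e_p}{y_j(t)-g}\le\phi\bigl(t-z\pm\tfrac h2e_p\bigr)-\phi(t-z)\le h\Delta(z).
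\]
The values of $y_j$ on this cluster therefore have diameter at most $4m\Delta(z)$. Averaged over agent $j$'s clusters, the diameter is at most $4m^2D/n$.

\emph{Step 4: conclusion.} Choose one cluster for each $j\ne i$, independently and uniformly. Their product has $(N-1)q^{N-2}$ lines. For each $j$-line, the other agents' reports are independent of the choice of $j$'s cluster, so Step 3 applies. The sum, over all $j$ and all $j$-lines, of the diameter of the values of $y_j$ has expectation at most $4m^2DNq^{N-2}/n<\epsilon$. For some choice of clusters, all these diameters are thus below $\epsilon$. This makes $\ell$ easy, a contradiction.
\end{proof}

\end{document}
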